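\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{float,algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\fold}{fold}

\title{When does modulation help? A sharp threshold for privately releasing a single sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In modulated learning, a device passes its only sample through a nonlinear map and adds enough Gaussian noise to hide changes of length at most one. This work asks whether any such map is more accurate than no map at all. For a sample in $\R^d$ and a concentrated privacy budget $\rho$, the answer changes at $\rho\approx d$. If $d\ge2$ and $\rho\le d(1-e^{-d/8})$, the identity map is exactly minimax optimal among all measurable maps, of any output dimension and with any decoder. Modulation strictly helps once $\rho$ exceeds $d+O(d^{2/3}\log^{1/3}d)$, and in dimension one it helps at every budget. As $d\to\infty$ with $\rho/d\to r$, the optimal mean squared error tends to $1/(2r)$ for $r\le1$ and to $e^{1-r}/2$ for $r\ge1$. When accuracy is measured by conditional entropy, we find the exact threshold in every dimension. The results also determine how far modulation can reduce the variance of the server's regression gradient.
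\end{abstract}

\section{Introduction}
In the modulated learning protocol of Vepakomma, Reisizadeh, Horv\'ath and Dahleh \cite{VRHD26}, each client holds one private feature vector $x\in\R^d$ and one public label. The client computes
\begin{equation}\label{eq:source}
g(x)=(1-\alpha)x+\lambda\cos\bigl(\omega\ip{x}{v}+\phi\bigr)v
\end{equation}
for a unit vector $v$, adds Gaussian noise, and sends the result to a server, which builds an unbiased regression gradient. The noise must hide every change in $x$ of length at most one. The obvious benchmark is the \emph{plain release} $x+\N(0,\sigma^2I_d)$. It satisfies $\rho$-zero-concentrated differential privacy when $\sigma^2=1/(2\rho)$, and its mean squared error is $d/(2\rho)$.

The phase $\phi$ in \cite{VRHD26} is secret and uniform, so the cosine term is independent of $x$ and cannot improve on this benchmark. Suppose, however, that the phase is published. The sensitivity of \eqref{eq:source} is at most $1-\alpha+2\lambda$ at every frequency. Raising $\omega$ then increases the Fisher information without limit at a bounded privacy cost, and the Cram\'er--Rao reconstruction bound of \cite{VRHD26} tends to zero. Frequency modulation overcomes noise in radio for the same reason.

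This leads to our question: \emph{at a given privacy level, is there any client map that makes the release more accurate than the plain one?} We show that for $d\ge2$ there is none until the budget reaches a threshold close to $d$, and that past it the best error decays exponentially in $\rho/d$. The lower bound is a tangent inequality for mutual information, taken at the linear channel and then checked one frequency at a time. The matching protocol sends a linear signal together with the index of a nearby codeword.

Section 2 gives background and related work. Section 3 states the main results, and Section 4 explains which protocols they cover. Section 5 proves the lower bound. Sections 6 and 7 construct maps that beat the plain release. Sections 8 and 9 treat gradient variance and parameter choice, and the appendices contain two supporting calculations.

\section{Preliminaries}
We first recall the privacy definition, the fact about Gaussian channels on which the lower bound rests, and the closest earlier results. Norms are Euclidean and logarithms are natural. We write $\ent$ for differential entropy and $H$ for discrete entropy. The letters $\xi$ and $\zeta$ denote independent standard Gaussian vectors.

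\subsection{Differential privacy}
\begin{definition}[Zero-concentrated differential privacy \cite{BS16}]
A mechanism $\mathcal M$ on $\R^d$ is $\rho$-zCDP if $D_a(\mathcal M(x)\,\|\,\mathcal M(x'))\le a\rho$ for every R\'enyi order $a>1$ and all $x,x'$ with $\norm{x-x'}\le1$. The \emph{sensitivity} of a map $g$ is $\sup_{\norm{x-x'}\le1}\norm{g(x)-g(x')}$.
\end{definition}

For $\sigma^2=1/(2\rho)$, the mechanism $g(x)+\sigma\xi$ is $\rho$-zCDP exactly when $g$ has sensitivity at most one. Such a map need not be Lipschitz, or even continuous.

Several results show that the Gaussian mechanism is approximately optimal. Nikolov and Tang \cite{NT24} prove near-optimality among unbiased mechanisms. Wei, Bienstock and Polychroniadou \cite{WBP26} prove asymptotic optimality among additive noises in high dimension. Under the adjacency used here, Liu and Zhang \cite{LZ26} find the minimax recovery error up to absolute constants for $\rho\le1/4$. Cairney-Leeming, Bombari and Mondelli \cite{CBM26} show that reconstructing a training record is impossible for $\rho\ll d$ and possible for $\rho\gg d$. These works allow non-Gaussian noise, which we do not. Their bounds do not decide whether a nonlinear map can improve on $d/(2\rho)$, or at which budget it starts to do so.

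\subsection{Modulation over Gaussian channels}
Nonlinear modulation under a \emph{power} constraint is classical \cite{Sha49,WJ65}. A sensitivity constraint is different, as it limits increments and permits unbounded signals. The nearest result of this kind is the entropic Kneser--Poulsen theorem of Aishwarya and Li \cite{AL24}: a $1$-Lipschitz map applied before Gaussian noise cannot increase mutual information. Theorem~\ref{thm:entropy} determines, for diffuse inputs, exactly when this remains true for maps of sensitivity one.

We use the following result of Payar\'o and Palomar \cite[Theorem 5]{PP09} and Lamarca \cite[Theorem 3]{Lam09}, which builds on the I-MMSE identity \cite{GSV05}. Kireeva and Mourrat \cite{KM23} also apply it to two nonlinear functions of one signal.

\begin{theorem}[Concavity in the signal-to-noise ratios]\label{thm:concave}
Let $V_0,V_1$ be random vectors with finite moments of all orders, and let $Y=(\sqrt{t_0}V_0+\xi_0,\sqrt{t_1}V_1+\xi_1)$. Then $F(t_0,t_1)=I(V_0,V_1;Y)$ is continuous and concave on $[0,\infty)^2$. In the interior,
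\[
\partial_jF=\tfrac12\E\tr\Cov(V_j\mid Y),\qquad
\partial_j\partial_kF=-\tfrac12\E\norm{\Cov(V_j,V_k\mid Y)}_F^2 .
\]
\end{theorem}

For a single bounded vector $V$ this gives
\begin{equation}\label{eq:lowsnr}
\frac t2\tr\Cov(V)-\frac{t^2}4\;\le\; I(V;\sqrt tV+\xi)\;\le\;\frac t2\tr\Cov(V),
\end{equation}
where the left inequality assumes $\norm V\le1$.

\section{One private sample with an arbitrary client map}
We now replace \eqref{eq:source} by a general map, define the threshold, and state the results. Throughout, $\sigma^2=1/(2\rho)$.

\subsection{Modulated releases}
\begin{definition}
A \emph{modulated release} with budget $\rho$ is a message
\[
\bigl(\theta,\;g_\theta(x)+\sigma\xi\bigr).
\]
Here $\theta$ is a random seed independent of $x$, the maps $g_\theta:\R^d\to\R^N$ are jointly measurable in $(\theta,x)$, each has sensitivity at most one, and $N$ is arbitrary. The \emph{optimal reconstruction error} is
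\[
\mathcal R(d,\rho)=\inf_{g,\hat x}\;\sup_{x\in\R^d}\E\norm{\hat x-x}^2,
\]
where the infimum is over all modulated releases and all decoders $\hat x$, biased or not.
\end{definition}

The plain release shows that $\mathcal R(d,\rho)\le d/(2\rho)$.

\subsection{The threshold}
Let $\Omega_d(\omega)=\E\cos(\omega S_1)$, where $S$ is uniform on the unit sphere of $\R^d$. Consider the condition
\begin{equation}\label{eq:cond}
\rho\bigl(1-e^{-\omega^2/(2\rho)}\bigr)\;\le\; d\bigl(1-\Omega_d(\omega)\bigr)\qquad\text{for all }\omega\ge0 .
\end{equation}
The left side equals $\int_0^{\omega^2/2}e^{-u/\rho}\,du$, so it is continuous and nondecreasing in $\rho$. Hence there is a number $\rho_d\ge0$ such that a budget $\rho>0$ satisfies \eqref{eq:cond} exactly when $\rho\le\rho_d$. Appendix~\ref{app:bessel} proves the following estimate.

\begin{lemma}[Size of the threshold]\label{lem:rho}
We have $\rho_1=0$, and $d(1-e^{-d/8})\le\rho_d\le d$ for every $d\ge2$.
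\end{lemma}

\subsection{Main results}
\begin{theorem}[When modulation helps]\label{thm:main}
There is an absolute constant $C$ such that the following hold.
\begin{enumerate}
\item[(i)] If $d\ge2$ and $\rho\le\rho_d$, then $\mathcal R(d,\rho)=d/(2\rho)$.
\item[(ii)] If $d=1$, or if $\rho>\min\{2d+4,\;d+Cd^{2/3}\log^{1/3}d\}$, then $\mathcal R(d,\rho)<d/(2\rho)$.
\item[(iii)] If $d\to\infty$ and $\rho/d\to r\in(0,\infty)$, then
\[
\mathcal R(d,\rho)\longrightarrow
\begin{cases}1/(2r),& r\le1,\\ e^{1-r}/2,& r\ge1.\end{cases}
\]
\end{enumerate}
\end{theorem}

For entropy the threshold is exact in every dimension. Let $X_L$ be uniform on $[0,L]^d$, and define the \emph{equivocation} of a release as $\liminf_{L\to\infty}\ent(X_L\mid\text{message})$. For the plain release this is the entropy of the noise, $\frac d2\log(2\pi e\sigma^2)$.

\begin{theorem}[Exact threshold for entropy]\label{thm:entropy}
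Let $d\ge1$ and $\rho>0$. The plain release has the smallest equivocation among all modulated releases with budget $\rho$ if and only if $\rho\le\rho_d$.
\end{theorem}

\section{Privacy accounting}
A modulated release is $\rho$-zCDP for each value of its seed, and is therefore $\rho$-zCDP. The map may depend on the label and the current model, which we treat as fixed public parameters. Hiding the seed can only hurt the decoder. Our lower bounds thus also cover secret seeds when the noise is calibrated conditionally on the seed, as it is in \cite{VRHD26}.

Several rounds are covered when their maps $g_t$ and budgets $\rho_t$ are chosen in advance. With $\rho=\sum_t\rho_t$, they are equivalent to one release of the map $(\sqrt{\rho_t/\rho}\,g_t)_t$, which has sensitivity at most one. The iterative protocol of \cite{VRHD26} is covered too, because its secret uniform phases make every round a randomized post-processing of a plain release. We do not treat general maps chosen in response to the same client's earlier messages.

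\section{Reconstruction error lower bound}
An arbitrary client map has no Jacobian, so the Cram\'er--Rao inequality is unavailable. We bound the information in the message by increments of the map at the scale of the noise, and then compare those with increments at the scale of adjacency.

\begin{lemma}[Tangent inequality]\label{lem:tangent}
Let $0<t<s^2$. Let $X,X'\sim\N(0,s^2I_d)$ be jointly Gaussian with cross-covariance $(s^2-t)I_d$, so that $X-X'\sim\N(0,2tI_d)$. For every bounded measurable $f:\R^d\to\R^N$,
\[
I\bigl(X;f(X)+\xi\bigr)\le\frac d2\Bigl(\log\frac{s^2}{t}-1+\frac t{s^2}\Bigr)+\frac14\E\norm{f(X)-f(X')}^2 .
\]
\end{lemma}

\begin{proof}
Put $b=1/t-1/s^2$, and apply Theorem~\ref{thm:concave} with $V_0=\sqrt bX$ and $V_1=f(X)$. The quantity to be bounded is $F(0,1)$. For $0<\epsilon<1$, concavity gives
\[
F(0,1)\le F(1,0)+\frac{F(1-\epsilon,\epsilon)-F(1,0)}{\epsilon}.
\]
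Let $W_\epsilon=\sqrt{(1-\epsilon)b}\,X+\xi_0$, and let $X'_\epsilon$ be a conditionally independent copy of $X$ given $W_\epsilon$. By the chain rule and the upper bound in \eqref{eq:lowsnr}, applied conditionally on $W_\epsilon$,
\[
F(1-\epsilon,\epsilon)-F(1-\epsilon,0)\le\frac\epsilon2\E\tr\Cov\bigl(f(X)\mid W_\epsilon\bigr)=\frac\epsilon4\E\norm{f(X)-f(X'_\epsilon)}^2 .
\]
The pair $(X,X'_\epsilon)$ is Gaussian with cross-covariance $(s^2-t_\epsilon)I_d$, where $1/t_\epsilon=1/s^2+(1-\epsilon)b$. As $\epsilon\to0$, its law converges to that of $(X,X')$ in total variation. Finally $F(t_0,0)=\frac d2\log(1+t_0bs^2)$, whose value at $t_0=1$ is $\frac d2\log(s^2/t)$ and whose derivative there is $\frac d2(1-t/s^2)$. Letting $\epsilon\to0$ proves the lemma.
\end{proof}

\begin{lemma}[Increments at the noise scale]\label{lem:fourier}
Let $g:\R^d\to\R^N$ be measurable, of sensitivity at most one, and $2L$-periodic in every coordinate. Let $A$ be uniform on $[0,2L)^d$, and let $Z\sim\N(0,I_d/\bar\rho)$ be independent of $A$, where $0<\bar\rho\le\rho_d$. Then
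\[
\E\norm{g(A+Z)-g(A)}^2\le d/\bar\rho .
\]
\end{lemma}

\begin{proof}
Periodicity and the sensitivity bound make $g$ bounded. By Parseval's identity there are summable weights $c_k\ge0$, indexed by $k\in(\pi/L)\Z^d$, such that for every $z$,
\[
\psi(z):=\E\norm{g(A+z)-g(A)}^2=\sum_kc_k\bigl(1-\cos\ip kz\bigr).
\]
We have $\psi\le1$ on the unit sphere. Averaging over that sphere gives $\sum_kc_k(1-\Omega_d(\norm k))\le1$. Condition \eqref{eq:cond} at the budget $\bar\rho$ now yields
\[
\E\psi(Z)=\sum_kc_k\bigl(1-e^{-\norm k^2/(2\bar\rho)}\bigr)\le\frac d{\bar\rho}\sum_kc_k\bigl(1-\Omega_d(\norm k)\bigr)\le\frac d{\bar\rho}.\qedhere
\]
\end{proof}

\begin{theorem}[Lower bound for every client map]\label{thm:lower}
Let $d\ge2$ and $\rho>0$, and put
\[
\bar\rho=\min\{\rho,\rho_d\},\qquad B(d,\rho)=\frac d{2\bar\rho}\,e^{1-\rho/\bar\rho}.
\]
There are numbers $\epsilon_L$, depending only on $(d,\rho,L)$ and tending to zero as $L\to\infty$, such that for all large $L$ every modulated release and every decoder satisfy
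\[
\ent(X_L\mid\text{message})\ge\frac d2\log\frac{2\pi eB(d,\rho)}d-\epsilon_L,
\qquad
\E\norm{\hat x-X_L}^2\ge B(d,\rho)\,e^{-2\epsilon_L/d}.
\]
In particular, $\mathcal R(d,\rho)\ge B(d,\rho)$.
\end{theorem}

\begin{proof}
By conditioning on the seed, we may assume that $g$ is deterministic.

\emph{Making the map periodic.} Let $\fold:\R^d\to[0,L]^d$ replace each coordinate by its distance to $2L\Z$. This map is $1$-Lipschitz, and it is an isometry on each cell of the grid $L\Z^d$. Thus $\tilde g=g\circ\fold$ satisfies the hypotheses of Lemma~\ref{lem:fourier}. Take $A$ uniform on $[0,2L)^d$ and an independent $X\sim\N(0,LI_d)$. Then $\fold(A+X)$ is uniform on $[0,L]^d$, and we use it as $X_L$. The message is $Y=\tilde g(A+X)+\sigma\xi$, and
\begin{equation}\label{eq:split}
\ent(X_L\mid Y)\ge\ent(X_L\mid Y,A)=\ent(X_L\mid A)-I(X;Y\mid A).
\end{equation}

\emph{The entropy term.} Let $J=\lfloor(A+X)/L\rfloor-\lfloor A/L\rfloor\in\Z^d$. The pair $(A,J)$ determines the cell containing $A+X$, so
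\[
\ent(X_L\mid A)\ge\ent(X_L\mid A,J)=\ent(X\mid A,J)\ge\frac d2\log(2\pi eL)-H(J).
\]
Each coordinate of $J$ is an integer with $\E|J_j|=\E|X_j|/L\le L^{-1/2}$. Hence $H(J)\to0$ as $L\to\infty$.

\emph{The information term.} For each value of $A$, apply Lemma~\ref{lem:tangent} to $f=\tilde g(A+\cdot)/\sigma$, with $s^2=L$ and $t=1/(2\bar\rho)<L$. Modulo $2L$, the point $A+X'$ is uniform and independent of $X-X'\sim\N(0,I_d/\bar\rho)$. Lemma~\ref{lem:fourier} and the identity $1/(4\sigma^2)=\rho/2$ give
\[
I(X;Y\mid A)\le\frac d2\Bigl(\log\frac Lt-1+\frac tL+\frac\rho{\bar\rho}\Bigr).
\]

Substituting both estimates in \eqref{eq:split} proves the entropy bound with $\epsilon_L=H(J)+dt/(2L)$. The error bound follows from the maximum entropy property of the Gaussian:
\[
\ent(X_L\mid Y)\le\ent(X_L-\hat x)\le\frac d2\log\Bigl(\frac{2\pi e}d\,\E\norm{\hat x-X_L}^2\Bigr).\qedhere
\]
\end{proof}

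For $\rho\le\rho_d$ we have $B(d,\rho)=d\sigma^2$. This proves Theorem~\ref{thm:main}(i) and the ``if'' part of Theorem~\ref{thm:entropy}.

\subsection{Interpretation}
After a plain release, two independent draws from the posterior have mean squared distance $d/\rho$. A further signal is informative to the extent that it separates such pairs. While $\rho<d$, these pairs are typically farther apart than the adjacency radius, and a linear map separates them more than a rapidly oscillating one can. Once $\rho>d$, they are typically neighbors, and a linear map leaves part of the permitted separation unused. Dimension one is special because a sinusoid of period one has no increment at all over a unit step.

\section{Error reduction with multiple sinusoids}
We next show that weak sinusoids, sent alongside the linear signal, help as soon as \eqref{eq:cond} fails. Fix $\omega>0$ and unit vectors $v_1,\dots,v_m$, and set
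\[
\kappa=\max_{\norm z=1}\frac2m\sum_{j=1}^m\bigl(1-\cos(\omega\ip z{v_j})\bigr).
\]
By the uniform law of large numbers for random directions, the vectors can be chosen so that $\kappa$ is arbitrarily close to $2(1-\Omega_d(\omega))$. The client map is a screw function in the sense of \cite{vNS41}:
\begin{equation}\label{eq:helix}
g(x)=\Bigl(\sqrt{1-\kappa\lambda^2}\,x,\;\frac\lambda{\sqrt m}\bigl(e^{\mathrm i\omega\ip x{v_j}}\bigr)_{j\le m}\Bigr)\in\R^d\times\mathbb C^m=\R^{d+2m}.
\end{equation}

\begin{lemma}[Weak modulation]\label{lem:helix}
For small $\lambda>0$, the map \eqref{eq:helix} has sensitivity at most one. Its equivocation is at most
\begin{equation}\label{eq:helixent}
\frac d2\log(2\pi e\sigma^2)+\lambda^2\Bigl[\frac{d\kappa}2-\rho\bigl(1-e^{-\omega^2/(2\rho)}\bigr)\Bigr]+O(\lambda^4),
\end{equation}
and it has a decoder whose mean squared error at every $x$ is at most
\begin{equation}\label{eq:helixmse}
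d\sigma^2+\lambda^2\sigma^2\bigl[d\kappa-\omega^2e^{-\omega^2/(2\rho)}\bigr]+O(\lambda^4).
\end{equation}
Here $\lambda\to0$ with all other parameters fixed.
\end{lemma}

\begin{proof}
For a unit vector $z$ and $0\le t\le1$,
\[
\norm{g(x+tz)-g(x)}^2=(1-\kappa\lambda^2)t^2+\frac{2\lambda^2}m\sum_j\bigl(1-\cos(\omega t\ip z{v_j})\bigr).
\]
The derivative in $t$ is at least $2t(1-\kappa\lambda^2-\omega^2\lambda^2)$, which is nonnegative for small $\lambda$. The value at $t=1$ is at most one. This proves the sensitivity bound.

Rescaling the first block of the message gives $W=x+\eta$, where $\eta\sim\N(0,s^2I_d)$ and $s^2=\sigma^2/(1-\kappa\lambda^2)$. Multiplying the $j$th complex coordinate by $e^{-\mathrm i\omega\ip W{v_j}}$ gives
\[
D_j=\frac\lambda{\sqrt m}e^{-\mathrm i\omega\ip\eta{v_j}}+\sigma\zeta_j .
\]
By rotation invariance, the $\zeta_j$ are standard Gaussian in $\R^2$ and independent of $\eta$. The law of $(\eta,D)$ therefore does not depend on $x$.

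For the equivocation, note that
\[
\ent(X_L\mid W,D)=\ent(\eta\mid W,D)\le\tfrac d2\log(2\pi es^2)-I(\eta;D).
\]
The unit vector $V=m^{-1/2}(e^{-\mathrm i\omega\ip\eta{v_j}})_j$ has $\tr\Cov(V)=1-e^{-\omega^2s^2}$. The lower bound in \eqref{eq:lowsnr} with $t=\lambda^2/\sigma^2$ now gives \eqref{eq:helixent}.

For the error, let $U=m^{-1/2}\sum_j\operatorname{Im}(D_j)v_j$. Then $\E\norm U^2\le\lambda^2+\sigma^2$, and Gaussian integration by parts gives $\E\ip U\eta=-\lambda\omega s^2e^{-\omega^2s^2/2}$. For the best constant $c$, the decoder $W+cU$ has error at most
\[
ds^2-\frac{\lambda^2\omega^2s^4e^{-\omega^2s^2}}{\lambda^2+\sigma^2}.
\]
Expanding in $\lambda$ gives \eqref{eq:helixmse}.
\end{proof}

If $\rho>\rho_d$, some $\omega$ violates \eqref{eq:cond}, and the bracket in \eqref{eq:helixent} can be made negative. This completes the proof of Theorem~\ref{thm:entropy}.

\begin{corollary}\label{cor:helix}
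If $d=1$ or $\rho>2d+4$, then $\mathcal R(d,\rho)<d/(2\rho)$.
\end{corollary}

\begin{proof}
For $d=1$, take $m=1$ and $\omega=2\pi$, so that $\kappa=0$ in \eqref{eq:helixmse}. In general, $\E S_1^2=1/d$ and $\E S_1^4=3/(d(d+2))$ give
\[
2d\bigl(1-\Omega_d(\omega)\bigr)-\omega^2e^{-\omega^2/(2\rho)}=\omega^4\Bigl(\frac1{2\rho}-\frac1{4(d+2)}\Bigr)+O(\omega^6).
\]
When $\rho>2d+4$ this is negative for small $\omega$, so the bracket in \eqref{eq:helixmse} can be made negative.
\end{proof}

\section{Codebook modulation}
To meet the lower bound past the threshold, the client spends a budget of $d$ on a linear signal and the rest on naming a nearby codeword. This combines systematic source--channel coding \cite{SVZ98,WZ76} with orthogonal signalling \cite{WJ65}, calibrated here to sensitivity in place of power. Write
\[
r=\rho/d\ge1,\qquad a=\sqrt{r-1},\qquad \tau=\sqrt{(\log d)/d}.
\]

\paragraph{Setup.} Assume for now that $\tau\le1/10$ and $a\ge16\tau$. Define $b,u,u_1,w>0$ by
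\[
b=a-15\tau,\qquad 1+\frac1{2u^2}=e^{b^2},\qquad u_1=u\,e^{(a-6\tau)^2/2},\qquad w=\frac1{1+2u^2}.
\]
Let $[z]$ be the representative of $z$ modulo $4u_1\Z^d$ in the cube $[-2u_1,2u_1)^d$. Let $p$ be the fraction of this cube occupied by the centered ball of radius $u$. The public seed consists of $n=\lceil1/p\rceil$ independent uniform points $c_1,\dots,c_n$ of the cube. We write $e_1,\dots,e_n$ for the standard basis of $\R^n$.

\begin{algorithm}[H]
\caption{Codebook modulation: client protocol}
\begin{algorithmic}[1]
\State $q\gets\arg\min_j\norm{[c_j-x]}$
\State $g\gets\bigl(x/\sqrt r,\;\sqrt{(1-1/r)/2}\;e_q\bigr)$
\State \textbf{Send} $g+\sigma\xi$ to the server.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Codebook modulation: server protocol}
\begin{algorithmic}[1]
\State Rescale the first block to get $W=x+\eta$, where $\eta\sim\N(0,I_d/(2d))$.
\State Rescale the second block to get $T=a\sqrt d\,e_q+\zeta$.
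\State $\mathcal L\gets\{j:\norm{[c_j-W]}\le u_1\}$. If $\mathcal L$ is empty, \textbf{return} $\hat x=W$.
\State $\hat q\gets\arg\max_{j\in\mathcal L}T_j$
\State \textbf{Return} $\hat x=W+w\,[c_{\hat q}-W]$.
\end{algorithmic}
\end{algorithm}

For every codebook, the squared sensitivity is at most $1/r+(1-1/r)=1$. Appendix~\ref{app:code} proves the following guarantee.

\begin{theorem}[Error of codebook modulation]\label{thm:code}
For each $r_0>1$ there is a constant $C_0$ with the following property. For all $d\ge2$ and $1\le r\le r_0$, some modulated release has a decoder whose error $\Delta=\hat x-x$ satisfies
\begin{equation}\label{eq:code}
\E\norm\Delta^2\le\bigl(\E\norm\Delta^4\bigr)^{1/2}\le\tfrac12\exp\bigl(1-r+C_0(a\tau+\tau^2)\bigr).
\end{equation}
The law of $\Delta$ does not depend on $x$ and is invariant under signed permutations of the coordinates.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
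By Corollary~\ref{cor:helix}, for (ii) we may assume $d\ge2$ and $\rho\le2d+4\le4d$. Apply Theorem~\ref{thm:code} with $r_0=4$. For $a^2\le3$ we have $a^2-\log(1+a^2)\ge a^4/8$. The right side of \eqref{eq:code} is therefore below $1/(2r)$ whenever $a^4/8>C_0(a\tau+\tau^2)$. Since $\tau<1$, this holds when $a^2\ge C\tau^{2/3}$ for a large absolute constant $C$. That condition reads $\rho-d\ge Cd^{2/3}\log^{1/3}d$.

For (iii), Lemma~\ref{lem:rho} gives $\rho_d/d\to1$, so the lower bound $B(d,\rho)$ converges to the stated limit. The plain release attains this limit for $r\le1$, and Theorem~\ref{thm:code} attains it for $r>1$.
\end{proof}

\section{Gradient variance}
We now return to regression with $K$ clients. The server wants the gradient $\nabla\ell(\beta)=\frac1K\sum_ix_i(\ip{x_i}\beta-y_i)$. Suppose it holds $\hat x_i=x_i+\Delta_i$, where the $\Delta_i$ are independent copies of an error $\Delta$ with the invariance in Theorem~\ref{thm:code}. Put $s^2=\E\norm\Delta^2/d$. The debiasing step of \cite{VRHD26} then gives
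\[
G=\frac1K\sum_i\bigl[(\hat x_i\hat x_i^\top-s^2I_d)\beta-y_i\hat x_i\bigr].
\]
With $M_i=(\ip{x_i}\beta-y_i)I_d+x_i\beta^\top$, the error of the $i$th summand is $M_i\Delta_i+(\Delta_i\Delta_i^\top-s^2I_d)\beta$. By symmetry, odd moments of $\Delta$ vanish, and $\E[\Delta\Delta^\top]$ and $\E[\norm\Delta^2\Delta\Delta^\top]$ are multiples of $I_d$. Hence $G$ is unbiased and
\begin{equation}\label{eq:var}
\E\norm{G-\nabla\ell(\beta)}^2=\frac1{K^2}\sum_i\Bigl[s^2\norm{M_i}_F^2+\Bigl(\frac{\E\norm\Delta^4}d-s^4\Bigr)\norm\beta^2\Bigr].
\end{equation}
For the plain release this equals
\[
V_{\mathrm{plain}}=\frac1{K^2}\sum_i\bigl[\sigma^2\norm{M_i}_F^2+(d+1)\sigma^4\norm\beta^2\bigr],
\]
which is the variance formula of \cite{VRHD26} at $\alpha=\lambda=0$. Define the best uniform improvement factor by
\[
\mathcal V=\inf\;\sup_{(x_i,y_i)_{i\le K}}\frac{\E\norm{G-\nabla\ell(\beta)}^2}{V_{\mathrm{plain}}}.
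\]
The infimum is over all server rules $G$ and all choices of one modulated release per client. The maps may depend on $\beta$ and on the labels, and the seeds may be shared.

\begin{corollary}[Optimal gradient variance]\label{cor:grad}
For every $K$ and $\beta$, we have $\mathcal V=1$ if $d\ge2$ and $\rho\le\rho_d$. If $d\to\infty$ and $\rho/d\to r\ge1$, then $\mathcal V\to re^{1-r}$, uniformly in $K$ and $\beta$.
\end{corollary}

\begin{proof}
Give all clients the same label $y$, and draw their features independently and uniformly from $[0,L]^d$. The features remain independent given the seeds and messages, so their posterior variances add. By Theorem~\ref{thm:lower}, every estimator of $\frac1K\sum_ix_i$ has average squared error at least $B(d,\rho)e^{-2\epsilon_L/d}/K$. This applies to $-G/y$. As $y\to\infty$, uniformly over features in the cube,
\[
-\nabla\ell(\beta)/y\to\frac1K\sum_ix_i,\qquad V_{\mathrm{plain}}/y^2\to d\sigma^2/K .
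\]
Letting $y\to\infty$ and then $L\to\infty$ gives $\mathcal V\ge B(d,\rho)/(d\sigma^2)$, which is the required lower bound in both cases.

The plain release gives $\mathcal V\le1$. For $r>1$, use Theorem~\ref{thm:code} with independent seeds, and put $\gamma=(\E\norm\Delta^4)^{1/2}/(d\sigma^2)$. Then $\gamma\le re^{1-r}+o(1)$, which is below one for large $d$. We have $s^2\le\gamma\sigma^2$ and $\E\norm\Delta^4/d=\gamma^2d\sigma^4$, so \eqref{eq:var} is at most $\gamma V_{\mathrm{plain}}$.
\end{proof}

\section{Parameters}
The results give a simple design rule. For $d\ge2$ and $\rho\le\rho_d$, a client should take $\alpha=\lambda=0$ if the goal is worst-case reconstruction error or a uniform reduction in gradient variance. No choice of frequencies, directions, public phases or waveform does better. The experiments of \cite{VRHD26} have $d\ge7$ and $\varepsilon=\rho+2\sqrt{\rho\log(1/\delta)}\le10$. For any $\delta\le0.1$ this forces $\rho<4<\rho_d$, so their whole range lies below the threshold. Our bounds do not exclude gains tailored to a known small domain or a particular data distribution.

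Above the threshold, it is asymptotically optimal to cap the linear budget at $d$. Each further $d$ units of budget then divide the error by $e$. Our codebook is at least exponentially large in $d$, so this describes what is possible and is not an efficient protocol. We leave open the exact mean squared error threshold in fixed dimension, which Theorem~\ref{thm:main} locates only within a window, and the effect of maps that adapt to earlier messages.

\appendix

\section{Size of the threshold}\label{app:bessel}
This appendix proves Lemma~\ref{lem:rho}. For $d=1$ we have $\Omega_1=\cos$, and \eqref{eq:cond} fails at $\omega=2\pi$ for every $\rho>0$.

Let $d\ge2$ and $\nu=d/2-1$. Let $j_{\nu,1}<j_{\nu,2}<\cdots$ be the positive zeros of the Bessel function $J_\nu$, and write $j=j_{\nu,1}$. We use the standard facts \cite{Wat44}
\[
\Omega_d(\omega)=\Gamma(d/2)(2/\omega)^\nu J_\nu(\omega)=\prod_{k\ge1}\Bigl(1-\frac{\omega^2}{j_{\nu,k}^2}\Bigr),\qquad\sum_{k\ge1}\frac1{j_{\nu,k}^2}=\frac1{2d},
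\]
\[
\Omega_d''+\frac{d-1}\omega\Omega_d'+\Omega_d=0,\qquad\Omega_d'=-\frac\omega d\,\Omega_{d+2},\qquad j_{\nu,1}<j_{\nu+1,1},
\]
and Lorch's inequality $j^2>(\nu+1)(\nu+5)=d(d+8)/4$ \cite{Lor93}.

Since $\Omega_d(\omega)\to0$ as $\omega\to\infty$, condition \eqref{eq:cond} forces $\rho\le d$. For the lower bound, put $\mu_d=\sup_{\omega\ge j}\Omega_d(\omega)\ge0$ and suppose $\rho\le d(1-\mu_d)$. For $\omega\le j$, the product formula gives $\Omega_d(\omega)\le e^{-\omega^2/(2d)}$, and so
\[
\rho\bigl(1-e^{-\omega^2/(2\rho)}\bigr)\le d\bigl(1-e^{-\omega^2/(2d)}\bigr)\le d\bigl(1-\Omega_d(\omega)\bigr).
\]
For $\omega\ge j$, the left side is at most $\rho\le d(1-\Omega_d(\omega))$. Thus $\rho_d\ge d(1-\mu_d)$.

The differential equation shows that $\Omega_d^2+(\Omega_d')^2$ is nonincreasing. Using the product formula again, now in dimension $d+2$, we get
\[
\mu_d\le|\Omega_d'(j)|=\frac jd\,\Omega_{d+2}(j)\le\frac jd\,e^{-j^2/(2d+4)}.
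\]
The last expression decreases in $j$ when $j^2\ge d+2$, and $d(d+8)/4\ge d+2$. Lorch's inequality therefore gives
\[
\mu_d\le\sqrt{\frac{d+8}{4d}}\exp\Bigl(-\frac d8-\frac{3d}{4(d+2)}\Bigr)\le\sqrt{5/4}\;e^{-3/8}e^{-d/8}<e^{-d/8}.
\]
This proves the lemma. In low dimension, the tabulated values $\mu_2<0.301$ and $\mu_3<0.129$ give the better bounds $\rho_2>1.39$ and $\rho_3>2.61$.

\section{Error of codebook modulation}\label{app:code}
This appendix proves Theorem~\ref{thm:code}. If $\tau>1/10$ or $a<16\tau$, we use the plain release. It has
\[
\bigl(\E\norm\Delta^4\bigr)^{1/2}=\frac{\sqrt{1+2/d}}{2r}\le\tfrac12e^{2\tau^2}.
\]
In these cases $r-1\le16a\tau+100r_0\tau^2$, so \eqref{eq:code} holds for large $C_0$. In all other cases we use the protocol of Section 7, and then $b\ge\tau$.

\paragraph{Symmetry.} The error $\Delta$ is a function of the offsets $[c_j-x]$ and the noises $\eta,\zeta$. The offsets are independent and uniform on the cube for every $x$, so the law of $\Delta$ does not depend on $x$. Applying one signed permutation to all offsets and to $\eta$ preserves their joint law, and almost surely applies the same permutation to $\Delta$.

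\paragraph{The true codeword is on the list.} Let $Q=[c_q-x]$, which is independent of $\eta$. We have $ue^{\tau^2}\le u_1$ and $e^{d\tau^2}=d$, so
\[
\Pr\bigl(\norm Q>ue^{\tau^2}\bigr)=(1-pd)^n\le e^{-d}.
\]
By Gaussian concentration, each of the bounds
\[
\norm\eta\le(1+3\tau)/\sqrt2,\qquad-\ip Q\eta\le3\tau\norm Q/\sqrt2
\]
fails with probability at most $d^{-9/2}$. Suppose that both hold and that $\norm Q\le ue^{\tau^2}$. Since $u^2+\frac12=u^2e^{b^2}=1/(2w)$,
\begin{align*}
\frac{\norm{Q-\eta}^2}{u^2e^{b^2}}
&\le(1-w)e^{2\tau^2}+w(1+3\tau)^2+6\tau\sqrt w\,e^{\tau^2}\\
&\le1+3\tau^2+7w\tau+7\sqrt w\,\tau\;\le\;1+17b\tau .
\end{align*}
The second step uses $\tau\le1/10$. The third uses $\tau\le b$ and $w=1-e^{-b^2}\le\min\{1,b^2\}$. It follows that $\norm{Q-\eta}^2\le u^2e^{(b+9\tau)^2}=u_1^2$. Therefore $[c_q-W]=Q-\eta$ and $q\in\mathcal L$.

\paragraph{The true codeword is selected.} The vector $W$ is independent of the codebook, and $np\le2$. Hence
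\[
\E|\mathcal L|=np\,(u_1/u)^d\le2e^{d(a-6\tau)^2/2}.
\]
The coordinate $T_q$ exceeds $(a-3\tau)\sqrt d$ except with probability $d^{-9/2}$. The noise $\zeta$ is independent of $(\mathcal L,q)$, so the probability that another listed coordinate reaches this level is at most
\[
2\exp\Bigl(\frac d2\bigl[(a-6\tau)^2-(a-3\tau)^2\bigr]\Bigr)\le2e^{-9d\tau^2/2}=2d^{-9/2}.
\]
Let $\mathcal E$ be the event that none of the failures above occurs. Then $\Pr(\mathcal E^c)=O(d^{-9/2})$. On $\mathcal E$ we have $\hat q=q$, and so $\Delta=(1-w)\eta+wQ$.

\paragraph{The fourth moment.} A vector $Z\sim\N(z_0,s^2I_d)$ satisfies
\[
\E\norm Z^4=(\E\norm Z^2)^2+2ds^4+4s^2\norm{z_0}^2\le(1+4/d)(\E\norm Z^2)^2 .
\]
Conditionally on a value of $Q$ with $\norm Q\le ue^{\tau^2}$, the vector $(1-w)\eta+wQ$ is of this form, and its second moment is at most
\[
e^{2\tau^2}\bigl[(1-w)^2/2+w^2u^2\bigr]=\tfrac12e^{-b^2+2\tau^2}.
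\]
Dropping the other conditions in $\mathcal E$, we obtain
\[
\E\bigl[\norm\Delta^4\mathbf 1_{\mathcal E}\bigr]\le\tfrac14(1+4/d)\,e^{-2b^2+4\tau^2}.
\]
On every outcome, $\norm\Delta\le\norm\eta+wu_1\le\norm\eta+e^{r_0/2}$, because $wu\le1$. By Cauchy--Schwarz, $\E[\norm\Delta^4\mathbf 1_{\mathcal E^c}]=O(d^{-2})$, with a constant depending only on $r_0$. Finally, $r-1-30a\tau\le b^2\le r_0$ and $1/d\le2\tau^2$. Adding the two contributions proves \eqref{eq:code}.

\end{document}
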